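\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GS}{\mathrm{GS}}

\title{Near-Optimal Total Regret for Bandit Learning\\ in General Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bandit matching market, $N$ players compete for $K\ge N$ arms while learning their own preferences from noisy rewards. Wang and Li showed that under serial dictatorship each player can be held to regret $O(N\log T/\Delta^2+K\log T/\Delta)$, where $T$ is the horizon and $\Delta$ is the minimum reward gap. This is optimal for the worst-off player. For the market as a whole the guarantee is quadratic in $N$, because one exploratory pull can displace a long line of players.

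We give a decentralized algorithm whose player-optimal stable regret, \emph{summed over all players}, is
\[
O\!\left(\frac{N\log T+N^{3/2}\log(2/\Delta)}{\Delta^2}\right)
\]
for arbitrary arm preferences and unknown $\Delta$. Thus the coefficient of $\log T$ for the average player does not depend on the size of the market. The bound holds even when gains are never allowed to offset losses. For this total regret we prove that both $N\log T/\Delta^2$ and $N^{3/2}/\Delta^2$ are necessary, even for a central platform under serial dictatorship. The two bounds agree up to a factor $\log(1/\Delta)$ for all $T\ge N/\Delta^2$, and up to a constant for large $T$.
\end{abstract}

\section{Introduction}
Two-sided matching markets model school admission, hiring and many online platforms, and stability is their basic equilibrium notion \cite{gs62,rs90}. Participants often discover their preferences only by being matched. The bandit model of this process \cite{dk05,lmj20} has players with unknown mean rewards on one side and arms with fixed rankings on the other. A player's regret is measured against her partner in a stable matching.

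Most work bounds the regret of each player separately. Sankararaman et al.\ \cite{sbs21} showed that some player must lose $\Omega(N\log T/\Delta^2)$, since everyone else may need to sample her arm. Wang and Li \cite{wl25} attained this rate when all arms rank the players in the same way, a condition called serial dictatorship. Their proof has two ingredients. An arm $j$ places below a player's stable arm needs only $O(\log T/(j\Delta)^2)$ samples, and these costs are summable in $j$. Also, every blocked player can be traced, through a cascade of displacements, to a player who is exploring. They ask whether the approach survives without the common ranking.

The lower bound concerns one unlucky player, while the upper bound charges the same amount to everybody. This leaves the cost of learning to the whole market anywhere between $N\log T/\Delta^2$ and $N^2\log T/\Delta^2$. The difference decides whether a typical participant is worse off in a larger market. A better analysis alone cannot close this gap, because cascades really can multiply the cost of exploration by $N$ (Section~\ref{sec:prelim}).

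\subsection{Our Contributions}
We determine the optimal total regret up to a factor $\log(1/\Delta)$.

Theorem~\ref{thm:upper} gives total regret $O((N\log T+N^{3/2}\log(2/\Delta))/\Delta^2)$ in every market. In the $\log T$ term, all players together pay what \cite{wl25} charges a single player, and no common ranking is needed. The algorithm is deterministic and decentralized, and it takes polynomial time per round.

Theorem~\ref{thm:lower} shows that the $N^{3/2}/\Delta^2$ term is unavoidable. Its hard markets are serial dictatorships. So, up to the logarithmic factor, general markets have the same optimal total regret as serial dictatorships.

Two ideas replace the hierarchy of players. First, each player refuses arms below a slowly falling threshold, which cuts cascades short. Second, a certification routine repairs thresholds that have fallen too far. It finds the exact player-optimal matching of the truncated market while idling only one additional player per round.

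\section{Related Work}
Liu et al.\ \cite{lmj20} analyzed Gale--Shapley run on upper confidence bounds (centralized UCB). They showed that it has logarithmic player-pessimal regret but can have linear player-optimal regret. For general decentralized markets, Zhang et al.\ \cite{zwf22} and Kong and Li \cite{kl23} obtained logarithmic player-optimal regret. Kong et al.\ \cite{kwl24} removed $K$ from the $1/\Delta^2$ term. Markets with structured preferences are treated in \cite{sbs21,bss21,msm22,wl25}.

Table~\ref{tab} lists the closest bounds. We use the gap of \cite{wl25}, taken over all pairs of arms. Some earlier results need a gap only among certain arms, which is a weaker requirement.

\begin{table}[h]
\centering\small
\caption{Bounds in units of $1/\Delta^2$, up to constants. Only the $\log T$ terms of earlier results are shown. In our setting $K\le 2/\Delta$, so terms $K\log T/\Delta$ are absorbed.}\label{tab}
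\begin{tabular}{llll}
\toprule
 & Arm preferences & One player & Sum over players\\
\midrule
\cite{sbs21} & serial dictatorship & $NK\log T$ & $N^2K\log T$\\
\cite{kl23} & general & $K\log T$ & $NK\log T$\\
\cite{kwl24} & general & $N^2\log T$ & $N^3\log T$\\
\cite{wl25} & serial dictatorship & $N\log T$ & $N^2\log T$\\
\midrule
Theorem~\ref{thm:upper} & general & at most the sum & $N\log T+N^{3/2}\log(2/\Delta)$\\
Theorem~\ref{thm:lower} (lower) & serial dictatorship & & $N\log^+(T\Delta^3/N)+N^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

The closest work on sums of regrets is by Xu et al.\ \cite{xu26}. They find the exact asymptotic coefficient of $\log T$ for weighted sums, under centralized serial dictatorship, at instances where the players have distinct favorite arms. They give no finite-horizon rates. Jagadeesan et al.\ \cite{jag21} bound a different aggregate, the instability of a market with transfers. We know of no earlier finite-horizon bound on the sum of the players' losses that is subquadratic in $N$.

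We borrow several tools. The inverse-square summation and the tracing of cascades come from \cite{wl25}. Truncated lists \cite{rr99}, vacancy chains \cite{brr97} and improvement cycles \cite{ee08} are classical in matching theory, and falling aspiration levels appear in the dynamics of \cite{np15}. Searching at low confidence and then verifying at high confidence follows Karnin \cite{karnin16}. Sending rounded statistics through actions follows \cite{bp19}.

\section{Preliminaries}\label{sec:prelim}
There are players $i\in[N]$ and arms $k\in[K]$, with $2\le N\le K$, and a horizon $T\ge2$. Each arm has an arbitrary strict ranking of the players and prefers any player to none. Player $i$ has mean reward $\mu_{i,k}\in(0,1]$ at arm $k$. We assume
\[
\Delta=\min_{i}\min_{k\ne k'}|\mu_{i,k}-\mu_{i,k'}|>0 .
\]
Since $(K-1)\Delta<1$, we have $N\le K\le 2/\Delta$.

In each round every player proposes to an arm or skips, and every arm accepts its favorite proposer. An accepted player receives an independent $1$-subgaussian reward from a distribution fixed for that pair. All others receive zero. Let $\bar A_i(t)$ be the arm that accepts $i$ in round $t$, or $\emptyset$, and put $\mu_{i,\emptyset}=0$. As in the model of \cite{wl25}, each player sees her own reward and the realized matching. Players know $N$, $K$, $T$ and their own labels. They do not know $\mu$, $\Delta$ or the arms' rankings.

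A player and an arm \emph{block} a matching if each prefers the other to its assignment. A matching is \emph{stable} if no pair blocks it and no player prefers $\emptyset$ to her arm. Among the stable matchings there is one that is best for every player \cite{gs62}. Call it $m^*$, and let $u_i=\mu_{i,m^*(i)}$. The regret of player $i$ and the \emph{total regret} are
\[
R_i(T)=\E\sum_{t=1}^T\bigl(u_i-\mu_{i,\bar A_i(t)}\bigr),\qquad
W(T)=\E\sum_{t=1}^T\sum_{i=1}^N\bigl(u_i-\mu_{i,\bar A_i(t)}\bigr)^+ .
\]
We call the inner sum in $W(T)$ the \emph{loss} of round $t$. It is at most $N$. The positive part stops gains from hiding losses, and $\sum_i R_i(T)^+\le W(T)$. The proof in \cite{wl25} also discards gains.

\paragraph{Example}
Take $n$ high-ranked players, each with a private arm of mean $1/2$ and a shared arm $a_0$ of mean $1/2-\Delta$. Take $n$ low-ranked players, of whom the $j$-th values $a_{j-1}$ at $1$ and $a_j$ at $1/2$. All other means are small. Asymptotically, the high-ranked players must occupy $a_0$ for $\Omega(n\log T/\Delta^2)$ rounds \cite{sbs21}. Suppose each low-ranked player takes her best remaining arm. Then all $n$ of them are displaced in each such round, at a total cost of $\Omega(n^2\log T/\Delta^2)$. Had the first of them stayed unmatched, the others would have lost nothing. The difficulty is that she does not know whether her displacement is temporary.

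\section{Algorithm}
Algorithm~\ref{alg:main} tries finer and finer precisions $2^{-S}$. At each precision it searches for $m^*$ at modest confidence, and then confirms the answer at high confidence. The players never collide while learning, since they all compute the same matching from public information and play it.

\begin{algorithm}[h]
\caption{Certified Threshold Descent}\label{alg:main}
\begin{algorithmic}[1]
\STATE For each arm, spend $N$ rounds in which exactly the players it has not yet accepted propose to it. This reveals its ranking to everyone.
\FOR{stage $S=\lceil\log_2K\rceil,\lceil\log_2K\rceil+1,\dots$}
\STATE In a new run with parameters $(S,2^{-S}/N)$, compute $y\leftarrow\textsc{Search}$.
\STATE In a new run with parameters $(S,2^{-S}/T)$, compute $(m,\cdot)\leftarrow\textsc{Certify}(v)$ for $v_i=y_i-4\cdot2^{-S}$.
\STATE If no $m(i)$ is $\emptyset$, each player $i$ proposes to $m(i)$ in all remaining rounds.
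\STATE (If either run aborts, go directly to the next stage.)
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Runs and indices}
A \emph{run} with parameters $(S,\delta)$ starts with no samples. It uses
\[
w_s=2^{-s},\qquad \ell=\lceil 8\log(2NKS/\delta)\rceil,\qquad n_s=4^s\ell,\qquad B=8Nn_S .
\]
A run proceeds in \emph{steps} of one or two rounds. Each pair $(i,k)$ played in a step records one sample. All other rewards are discarded.

The \emph{level} of a pair is the largest $s\in\{1,\dots,S\}$ for which it has at least $n_s$ samples, or $0$ if there is none. A pair at level $S$ is \emph{settled}. Put $I^0_{i,k}=3$. For $s\ge1$, obtain $I^s_{i,k}$ by clipping the mean of the first $n_s$ samples to $[0,1]$, rounding to a nearest multiple of $w_s$, and adding $3w_s$. A pair at level $s$ has \emph{index} $I_{i,k}=I^s_{i,k}$ and lower bound $L_{i,k}=I_{i,k}-4w_s$.

\paragraph{Decentralized implementation}
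Sample counts are public, so after each step everyone knows which pairs have reached a new level. Their new indices are announced in a fixed order. An index at level $s$ takes $s+1$ bits. The sender transmits a bit by proposing to arm $1$ or skipping, while all others skip.

The players apply a \emph{spacing test} at the start of the run and after the announcements of each step. The run aborts if, for some player $i$, some $s\le S$ and some $r\ge2$ arms $k$ whose pairs with $i$ have level at least $s$, the values $I^s_{i,k}$ have range less than $4(r-1)w_S-2w_s$. Such values are evidence that $\Delta<4w_S$.

\paragraph{Truncated markets and vacancy chains}
A \emph{table} $J$ gives a value $J_{i,k}$ to each player $i$ and option $k\in[K]\cup\{\emptyset\}$. It defines preferences $\succ^J_i$ by decreasing value. Ties are broken in a fixed order with $\emptyset$ last. Let $\GS(J)$ be the player-optimal stable matching for these preferences and the arms' true rankings. Each player has a \emph{threshold} $v_i$, and we make the indices into a table $I$ by setting $I_{i,\emptyset}=v_i$.

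Let $M=\GS(I)$. A \emph{suitor} of arm $k$ is a player $j$ with $k\succ^I_jM(j)$. The \emph{chain} of player $i$ starts at $i_0=i$. While $i_p$ is matched and $M(i_p)$ has a suitor, $i_{p+1}$ is that arm's favorite suitor.

The chain never repeats a player. If it had a cycle, we could give each arm on the cycle to its favorite suitor. This creates no new suitors, so the result would be stable and better for the players than $M$.

Let $M_i$ be obtained from $M$ by leaving $i$ unmatched and moving each $i_{p+1}$ to $M(i_p)$. A pair $(j,k)$ of $M\cup M_i$ is \emph{doubtful} if it is unsettled and $L_{j,k}\le I_{j,M(j)}$. In particular, every unsettled pair of $M$ is doubtful.

\begin{algorithm}[h]
\caption{\textsc{Certify}$(v)$}
\begin{algorithmic}[1]
\STATE Fix the thresholds at $v$, and set $U\leftarrow[N]$.
\WHILE{$U\ne\emptyset$}
\STATE $M\leftarrow\GS(I)$.
\STATE Let $i$ be the first player with an unsettled pair in $M$. If there is none, let $i=\min U$.
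\IF{no pair of $M\cup M_i$ is doubtful}
\STATE Record $m(i)=M(i)$ and $y_i=I_{i,M(i)}$, and remove $i$ from $U$.
\ELSE
\STATE Abort if this call has already made $B$ steps.
\STATE As one step, play $M$ for one round and $M_i$ for one round.
\ENDIF
\ENDWHILE
\RETURN $(m,y)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textsc{Search}}
\begin{algorithmic}[1]
\STATE Set $\eta\leftarrow\sqrt N/B$, and $b_i\leftarrow1$ for all $i$.
\FOR{epoch $1,\dots,\lfloor3\sqrt N\rfloor$}
\STATE $v\leftarrow b$.
\STATE \emph{Descent.} For $2B$ one-round steps, play $\GS(I)$ and then lower $v_i$ by $\eta$ for each unmatched $i$.
\STATE $(m,y)\leftarrow\textsc{Certify}(v)$.
\STATE If no $m(i)$ is $\emptyset$, return $y$. Otherwise set $b_i\leftarrow\min\{b_i,y_i\}$ for all $i$.
\ENDFOR
\STATE Abort.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\begin{theorem}\label{thm:upper}
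There is an absolute constant $C$ such that, in every market and for every $T\ge2$, Algorithm~\ref{alg:main} satisfies
\[
W(T)\le C\,\frac{N\log T+N^{3/2}\log(2/\Delta)}{\Delta^2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $33\le N\le K$, $0<\Delta\le1/(8K)$ and $T\ge N/\Delta^2$. Consider any algorithm, even a randomized central one that knows $\Delta$ and the arms' rankings. There is a serial dictatorship with minimum gap $\Delta$ and unit-variance Gaussian rewards in which
\[
W(T)\ge c\,\frac{N\log^+(T\Delta^3/N)+N^{3/2}}{\Delta^2}.
\]
\end{theorem}

In this range $\log T\le\log^+(T\Delta^3/N)+4\log(1/\Delta)$. Hence the two bounds differ by a factor $O(\log(1/\Delta))$. They differ by a constant factor once $\log T\ge\sqrt N\log(1/\Delta)$.

The exponent $3/2$ arises as follows. Lowering all thresholds costs about $N/\eta$ unmatched player-rounds. Some rejections are false, in that another player's exploration caused them. There are at most $B$ false rejections in the whole market, and each pushes a threshold too low by $\eta$. If these errors lasted through the search, which may take $N/\eta$ rounds, they could cost $NB$, which is quadratic in $N$. \textsc{Certify} erases them within $O(B)$ rounds and keeps the true progress. The cost becomes $N/\eta+\eta B^2$, which is of order $\sqrt NB$ for our choice of $\eta$.

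\subsection{Proof of Theorem \ref{thm:upper}}
We first study one run. Note that $N\le K\le2^S$. Draw the first $n_S$ samples of every pair in advance, so that every $I^s_{i,k}$ is defined whether or not it is ever observed. The good event is
\[
\cG=\{\mu_{i,k}+2w_s\le I^s_{i,k}\le\mu_{i,k}+4w_s\ \text{ for all }i,k\text{ and }0\le s\le S\}.
\]

\begin{lemma}\label{lem:good}
$\mathbb P(\cG)\ge1-\delta$. If $\cG$ holds and $4w_S\le\Delta$, the spacing test never aborts the run.
\end{lemma}
\begin{proof}
The case $s=0$ of $\cG$ always holds. For $s\ge1$ it suffices that the sample mean be within $w_s/2$ of $\mu_{i,k}$. This fails with probability at most $2e^{-n_sw_s^2/8}=2e^{-\ell/8}\le\delta/(NKS)$, and a union bound gives the first claim. On $\cG$, the values $I^s_{i,k}$ of $r$ arms have range at least $(r-1)\Delta-2w_s$. This gives the second claim.
\end{proof}

Through Lemma~\ref{lem:search} we assume $\cG$ and consider moments at which the run has not aborted. Call a table $J$ a \emph{reference} at such a moment if
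\begin{itemize}
\item[(R1)] $L_{i,k}\le J_{i,k}\le I_{i,k}$ for every pair $(i,k)$, and $J_{i,\emptyset}\le v_i$ for every $i$;
\item[(R2)] whenever $(i,k)$ is settled and $k\succ^I_ik'$ for an option $k'$, also $k\succ^J_ik'$.
\end{itemize}
We use two kinds of reference. The \emph{true table} has $J_{i,k}=\mu_{i,k}$ for arms and $J_{i,\emptyset}=-\infty$. The \emph{limit table} for thresholds $v'$ has $J_{i,k}=I^S_{i,k}$ for arms and $J_{i,\emptyset}=v'_i$.

\begin{lemma}\label{lem:ref}
The true table is always a reference. The limit table for $v'$ is a reference whenever $v'\le v$.
\end{lemma}
\begin{proof}
Property (R1) follows from $\cG$, using $I^S_{i,k}\le\mu_{i,k}+4w_S\le I^s_{i,k}$ for $s<S$. A limit table satisfies (R2) because it equals $I$ on settled pairs and is at most $I$ elsewhere.

For the true table, (R2) is trivial if $k'=\emptyset$. If $(i,k')$ is at level $s<S$, then
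\[
\mu_{i,k}\ge I_{i,k}-4w_S\ge I_{i,k'}-2w_s\ge\mu_{i,k'} .
\]
If $(i,k')$ is settled, the spacing test with $r=2$ gives $I_{i,k}\ge I_{i,k'}+2w_S$. So the same inequalities hold with $s=S$. The means are distinct, so $\mu_{i,k}>\mu_{i,k'}$.
\end{proof}

For a reference $J$, write $M^J=\GS(J)$ and $z_i=J_{i,M^J(i)}$. For the true table these are $m^*$ and $u_i$. A pair $(i,k)$ is \emph{critical} for $J$ if it is unsettled and $L_{i,k}\le z_i\le I_{i,k}$. For an arm $k$,
\begin{equation}\label{eq:rev}
k\succ^I_iM^J(i)\ \text{ and }\ M^J(i)\succ^J_ik\quad\Longrightarrow\quad(i,k)\text{ is critical}.
\end{equation}
Indeed, the pair is unsettled by (R2), and $L_{i,k}\le J_{i,k}\le z_i\le I_{i,M^J(i)}\le I_{i,k}$.

The next lemma is the inverse-square summation of \cite{wl25}. We need it at all values $z_i$ simultaneously, so that the reference can be chosen in hindsight.

\begin{lemma}\label{lem:budget}
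For every $z\in\mathbb R^N$, fewer than $B$ samples of the run come from pairs that, at the start of the step, are unsettled and satisfy $L_{i,k}\le z_i\le I_{i,k}$.
\end{lemma}
\begin{proof}
Fix $i$ and $s<S$, and suppose $r$ arms contribute samples while at level $s$. Their values $I^s_{i,k}$ lie in $[z_i,z_i+4w_s]$. The spacing test was passed before the last step, so $4(r-1)w_S-2w_s\le4w_s$. Hence $r\le1+\frac32\,2^{S-s}\le2^{S-s+1}$. Each of these arms gives at most $n_{s+1}$ samples at level $s$. So player $i$ contributes at most
$\sum_{s=0}^{S-1}2^{S-s+1}4^{s+1}\ell<8n_S$ samples.
\end{proof}

In the next three lemmas, $M=\GS(I)$ and $J$ is any reference. Player $i$ is \emph{displaced} for $J$ if $M^J(i)\succ^I_iM(i)$. In that case $M^J(i)$ is an arm, since $M(i)\succeq^I_i\emptyset$. Let $D$ be the set of displaced players.

\begin{lemma}\label{lem:step}
Let $k$ be an arm with $k\succeq^I_jM(j)$. Suppose $k$ is free in $M^J$ or prefers $j$ to its partner in $M^J$. Then $M^J(j)\succ^J_jk$. Moreover, either $j\in D$, or $(j,k)$ is critical and $L_{j,k}\le I_{j,M(j)}$.
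\end{lemma}
\begin{proof}
The first claim is the stability of $M^J$. If $j\notin D$, then $k\succeq^I_jM(j)\succeq^I_jM^J(j)$ and $k\ne M^J(j)$. So $(j,k)$ is critical by \eqref{eq:rev}, and $L_{j,k}\le z_j\le I_{j,M^J(j)}\le I_{j,M(j)}$.
\end{proof}

One critical pair can displace many players. We now show that it can leave at most one of them unmatched.

\begin{lemma}\label{lem:cascade}
Let $\kappa$ be the number of critical pairs in $M$. Let $d$ be the number of displaced players unmatched in $M$, and $e$ the number of arms occupied in $M$ but free in $M^J$. Then $d+e\le\kappa$. If $\kappa=0$, then $M(D)=M^J(D)$, and $M^J(j)\succ^J_jM(j)$ for all $j\in D$.
\end{lemma}
\begin{proof}
Let $X$ consist of $M^J(D)$ and the $e$ arms above, so $|X|=|D|+e$. For $i\in D$, stability of $M$ implies that $M^J(i)$ is held in $M$ by a player it prefers to $i$. So every $k\in X$ has a holder $j$ in $M$, and Lemma~\ref{lem:step} applies to $(j,k)$. Either $j$ is a matched member of $D$ or $(j,k)$ is critical. Therefore $|D|+e\le(|D|-d)+\kappa$.

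If $\kappa=0$, the $|D|$ arms of $M^J(D)$ are all held by members of $D$. The first claim of Lemma~\ref{lem:step} then gives the last assertion.
\end{proof}

Write $q(M)$ for the number of players unmatched in $M$. Counting occupied arms gives
\begin{equation}\label{eq:q1}
q(M^J)\le q(M)+e .
\end{equation}
If $J$ has the same thresholds as $I$, a player matched in $M^J$ but not in $M$ is displaced. In that case
\begin{equation}\label{eq:q2}
q(M)\le q(M^J)+d .
\end{equation}

When $\kappa=0$, displaced players can still hold one another's arms, and playing $M$ need not correct this. The chain exposes the error.

\begin{lemma}\label{lem:chain}
Suppose $M$ has no critical pair and some player on the chain of $i$ is displaced. Then $M_i$ contains a pair that is both critical and doubtful.
\end{lemma}
\begin{proof}
Let $i_p$ be the last displaced player on the chain. By Lemma~\ref{lem:cascade}, $k=M(i_p)$ equals $M^J(i')$ for some $i'\in D$. Then $i'$ is a suitor of $k$, so the chain continues to a player $j=i_{p+1}\notin D$. Since $j$ is the favorite suitor and $j\ne i'$, arm $k$ prefers $j$ to $i'$. Apply Lemma~\ref{lem:step} to the pair $(j,k)$ of $M_i$.
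\end{proof}

We also use a classical result, attributed to Hwang in \cite{gs85}.

\begin{lemma}[Blocking lemma; {\cite[Lemma 3.5]{rs90}}]\label{lem:block}
In a market with strict preferences, let $M'$ be an individually rational matching. Let $Y$ be the set of players who strictly prefer $M'$ to the player-optimal stable matching. If $Y\ne\emptyset$, then $M'$ is blocked by a pair $(j,k)$ with $j\notin Y$ and $k\in M'(Y)$.
\end{lemma}

\begin{lemma}\label{lem:certify}
Consider a call \textsc{Certify}$(v)$, and let $J$ be the limit table for $v$.
\begin{itemize}
\item[(a)] Every step samples a pair critical for $J$. Hence only the spacing test can abort the call.
\item[(b)] All recorded values satisfy $m(i)=M^J(i)$ and $y_i=z_i\ge u_i$.
\item[(c)] If $q(M^J)=0$, all recorded values satisfy $m(i)=m^*(i)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose a step plays $M$ and $M_i$, and neither has a critical pair. We first show that
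\begin{equation}\label{eq:same}
M(j)=M^J(j)\quad\text{for all }j\notin D .
\end{equation}
Let $Y$ be the set of exceptions. For $j\in Y$ we have $M(j)\succ^I_jM^J(j)\succeq^I_j\emptyset$. So $M(j)$ is an arm, and \eqref{eq:rev} gives $M(j)\succ^J_jM^J(j)$.

Let $M'$ agree with $M^J$ on $D$ and with $M$ elsewhere. It is a matching by Lemma~\ref{lem:cascade}. Under $J$ it is strictly better than $M^J$ on $Y$ and equal to $M^J$ elsewhere, so it is individually rational. If $Y\neq\emptyset$, Lemma~\ref{lem:block} gives $j\notin Y$ and $k\in M(Y)$ such that $k\succ^J_jM^J(j)$ and $k$ prefers $j$ to its partner in $M$.

Put $k'=M(j)$. Stability of $M$ gives $k'\succ^I_jk$. Since $I_{j,k}\ge J_{j,k}\ge v_j$, the option $k'$ is an arm. We also have $M^J(j)\succeq^J_jk'$, with equality if $j\notin D$ and by Lemma~\ref{lem:cascade} if $j\in D$. Thus $k\succ^J_jk'$, so $(j,k')$ is unsettled by (R2). Moreover,
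\[
L_{j,k'}\le J_{j,k'}\le z_j\le J_{j,k}\le I_{j,k}\le I_{j,k'} .
\]
So $(j,k')$ is a critical pair of $M$, a contradiction. This proves \eqref{eq:same}.

By Lemma~\ref{lem:chain} and \eqref{eq:same}, every player $j$ on the chain of $i$ has $M(j)=M^J(j)$. There are two cases.
\begin{itemize}
\item If $M$ has an unsettled pair, then $(i,M(i))$ is one, by the choice of $i$. Since $z_i=J_{i,M(i)}$, this pair is critical.
\item Otherwise the step was made because of a doubtful pair $(j,k)\in M_i\setminus M$. Here $j$ is on the chain, so $z_j=J_{j,M(j)}=I_{j,M(j)}$. Then $L_{j,k}\le z_j\le I_{j,k}$, and this pair is critical.
\end{itemize}
Both cases contradict our assumption. By Lemma~\ref{lem:budget}, the call makes fewer than $B$ steps.

(b) When $i$ is recorded, all pairs of $M$ are settled and no pair of $M_i$ is doubtful. By Lemma~\ref{lem:chain}, player $i$ is not displaced for any reference. For the true table this gives $u_i\le I_{i,m^*(i)}\le y_i$.

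For the limit table, $k\succ^J_jM(j)$ implies $k\succ^I_jM(j)$ for every player $j$ and option $k$. This follows from (R2) if $j$ is matched, and from the equality of thresholds if she is not. Hence $M$ is stable for $J$, and $M^J(i)\succeq^J_iM(i)$. A strict preference would make $i$ displaced. So $M(i)=M^J(i)$ and $y_i=z_i$.

(c) When $i$ is recorded, Lemma~\ref{lem:cascade} and \eqref{eq:q2} give $q(M)=0$. Thus every player holds a settled pair. By (R2), the argument of the last paragraph applies to the true table as well, and gives $M(i)=m^*(i)$.
\end{proof}

We now bound the loss. The rounds inside steps are called \emph{learning rounds}. Announcements are counted at the end.

\begin{lemma}\label{lem:loss}
Suppose a run has $\tau$ learning rounds. Let $Q$ be the number of unmatched players, summed over these rounds. Let $V$ be $\sum_i(u_i-v_i)^+$, summed over these rounds. Then their total loss is at most $Q+V+4\tau+4B$.
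\end{lemma}
\begin{proof}
An unmatched player loses at most $1$. A played pair $(i,k)$ at level $s$ has $\mu_{i,k}\ge I_{i,k}-4w_s\ge v_i-4w_s$. So its player loses at most $(u_i-v_i)^++4w_s$.

For settled pairs the terms $4w_S$ add up to at most $4Nw_S\le4$ per round. A pair is played in at most $2n_{s+1}$ learning rounds at level $s<S$. So the remaining terms add up to at most
$NK\sum_{s<S}8w_sn_{s+1}\le32NK2^S\ell\le4B$.
\end{proof}

\begin{lemma}\label{lem:search}
The learning rounds of \textsc{Search} have total loss at most $84\sqrt NB$. Unless the spacing test aborts it, \textsc{Search} returns $y$ with $u_i+2w_S\le y_i\le u_i+4w_S$ for all $i$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:certify}(b), $b_i\ge u_i>0$ at all times. Say that a player \emph{fails} whenever she is unmatched in a descent round.

\emph{One epoch.} Consider an epoch whose descent is completed. Let $J$ be the limit table for its final thresholds, and let $q=q(M^J)$. Thresholds only fall during the descent, so $J$ is a reference throughout the epoch.

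Let $F$ be the number of failures in the epoch. Let $G$ be the number of those in which the player is not displaced for $J$. Sum the quantities of Lemma~\ref{lem:cascade} over the $2B$ descent rounds. We have $F=G+\sum d$, and \eqref{eq:q1} gives $2Bq\le F+\sum e$. Lemmas~\ref{lem:budget} and~\ref{lem:cascade} give $\sum(d+e)\le B$. Therefore
\begin{equation}\label{eq:epoch}
F\le G+B,\qquad 2Bq\le G+B\le F+B .
\end{equation}

\emph{Progress.} Call an epoch \emph{ordinary} if it ends by updating $b$. Then $q\ge1$ by Lemma~\ref{lem:certify}(b), so $G\ge B\ge2N$.

If $i$ fails at threshold $v_i$ without being displaced, then $z_i\le I_{i,M^J(i)}\le v_i$. If this happens $g_i\ge1$ times, the last such threshold is at most $b_i-(g_i-1)\eta$. Since $y_i=z_i$, the update lowers $b_i$ by at least $(g_i-1)\eta$. So it lowers $\sum_ib_i$ by at least $\eta(G-N)\ge\eta G/2$.

This sum starts at $N$ and stays positive. Hence $\sum G\le2N/\eta=2\sqrt NB$ over the ordinary epochs, and there are at most $2\sqrt N$ of them. In particular, \textsc{Search} never runs out of epochs. If it returns, Lemma~\ref{lem:certify}(b,c) gives $y_i=I^S_{i,m^*(i)}$. This proves the second claim.

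\emph{Unmatched players.} By \eqref{eq:epoch}, the ordinary epochs have at most $4\sqrt NB$ failures in total. There is at most one other epoch. A player with $v_i\le0$ accepts every arm, so she cannot fail, as $K\ge N$. That epoch therefore has at most $N(1/\eta+1)\le2\sqrt NB$ failures. Altogether $\sum F\le6\sqrt NB$.

A step of \textsc{Certify} contributes $q(M)+q(M_i)\le2q(M)+1\le2q+2d+1$ to $Q$, by \eqref{eq:q2}. A call has at most $B$ steps, and the values of $d$ in it sum to at most $B$. So it contributes at most $2Bq+3B\le F+4B$. With at most $3\sqrt N$ epochs,
\[
Q\le2\cdot6\sqrt NB+3\sqrt N\cdot4B=24\sqrt NB .
\]

\emph{Low thresholds.} Call a failure of $i$ \emph{false} if $v_i\le u_i$ at that time. Then $I_{i,m^*(i)}\ge v_i$, so $i$ is unmatched and displaced for the true table. By Lemmas~\ref{lem:budget} and~\ref{lem:cascade}, the entire run has at most $B$ false failures.

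Each epoch starts with $v_i=b_i\ge u_i$. If $i$ has $\phi_i$ false failures in the epoch, then $u_i-v_i\le\eta(\phi_i+1)$ throughout it. An epoch has at most $4B$ learning rounds, and $B\ge8N^3$. So
\[
V\le4B\eta\,(B+3\sqrt N\cdot N)\le8\sqrt NB .
\]
Finally, $\tau\le12\sqrt NB$. Lemma~\ref{lem:loss} bounds the loss by $(24+8+48+4)\sqrt NB$.
\end{proof}

We mark the quantities of the second run of a stage with primes.

\begin{lemma}\label{lem:confirm}
On $\cG'$, the stage can commit only to $m^*$. On $\cG\cap\cG'$, the learning rounds of the second run have loss at most $19B'$, and the stage commits unless a spacing test aborts one of its runs.
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:certify}(b,c), which holds for any thresholds.

On $\cG$, Lemma~\ref{lem:search} shows that the second run has thresholds $v_i\in[u_i-2w_S,u_i]$. So on $\cG'$, every player unmatched in $M$ is displaced for the true table. Lemmas~\ref{lem:budget} and~\ref{lem:cascade} give $\sum q(M)\le B'$ over the steps, and hence $Q\le3B'$. Also $\tau\le2B'$ and $V\le2Nw_S\tau\le4B'$. Lemma~\ref{lem:loss} gives the bound $19B'$.

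Whenever a player is recorded, $M$ has no critical pair, so $q(M)=0$. Thus a call that returns assigns an arm to every player.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Learning the rankings costs at most $N^2K\le4N/\Delta^2$. Condition on reaching stage $S$, and let $\delta=2^{-S}/N$ and $\delta'=2^{-S}/T$. Losses are nonnegative, so stopping at round $T$ can only reduce the following costs.
\begin{itemize}
\item \textsc{Search} always has at most $12\sqrt NB$ learning rounds. Their expected loss is at most $84\sqrt NB+\delta N\cdot12\sqrt NB=O(\sqrt NB)$.
\item The learning rounds of the second run, together with any commitment, have loss at most $19B'$ on $\cG\cap\cG'$. The loss is at most $2NB'$ on $\cG'\setminus\cG$, and at most $NT$ outside $\cG'$. The expectation is $O(B')$.
\item Announcements take at most $2NKS(S+1)$ rounds. Since $\sqrt NK\le2^{3S/2}$, their loss is $O(N^{3/2}4^S)$.
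\end{itemize}
We have $\ell=O(S)$ and $\ell'=O(S+\log T)$. So stage $S$ costs $O\bigl(4^S(N^{3/2}S+N\log T)\bigr)$ in expectation.

Let $S^*=\lceil\log_2(4/\Delta)\rceil$, which is at least $\max\{3,\lceil\log_2K\rceil\}$. By Lemmas~\ref{lem:good} and~\ref{lem:confirm}, a stage $S\ge S^*$ fails to commit with probability at most $\delta+\delta'\le1/8$. Stage $S^*+j$ is thus reached with probability at most $8^{-j}$. Summing over stages gives $O\bigl(4^{S^*}(N^{3/2}S^*+N\log T)\bigr)$, and $4^{S^*}\le64/\Delta^2$.
\end{proof}

\begin{corollary}
Under Algorithm~\ref{alg:main}, in every market,
\[
\frac1N\sum_{i=1}^NR_i(T)^+=O\!\left(\frac{\log T+\sqrt N\log(2/\Delta)}{\Delta^2}\right).
\]
For each $j\in[N]$, the $j$-th largest regret is $O\bigl((N\log T+N^{3/2}\log(2/\Delta))/(j\Delta^2)\bigr)$.
\end{corollary}
\begin{proof}
Both claims follow from $\sum_iR_i(T)^+\le W(T)$.
\end{proof}

The case $j=1$ extends the optimal $\log T$ term of \cite{wl25} to general markets.

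\subsection{Proof of Theorem \ref{thm:lower}}
The idea is that one congested arm decides which of about $\sqrt N$ lines of players is entitled to better arms. Finding out takes order $N/\Delta^2$ rounds. Until then it is costly to serve most lines, and also costly to neglect the right one.

\paragraph{The markets}
Let $r=\lfloor\sqrt{(N-1)/2}\rfloor\ge4$ and $n=r^2$, so $n=\Theta(N)$. Form $r$ groups, each with $r$ \emph{scouts} and a line of $r$ \emph{followers}. There is one further special player $o$. All arms rank the scouts first, then the followers in line order, then $o$, and then any remaining players. The means are as follows.
\begin{itemize}
\item Each scout and each follower has her own \emph{home} arm, which she values at $1/2$.
\item One further arm is the \emph{hub}. Scouts value it at $1/2-\Delta$, and $o$ values it at $1$.
\item The \emph{prizes} of the first follower in a line are the homes of the scouts in her group. The prize of each later follower is the home of her predecessor. A follower values her prizes at $1,1-\Delta,\dots$, all at least $7/8$.
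\item The other means of each player are $\Delta,2\Delta,\dots$, all at most $1/8$.
\end{itemize}
This needs $2n+1\le N\le K$ players and arms. Call this market $0$. For a scout $h$, market $h$ differs only in that $h$ values the hub at $1/2+\Delta$. All these markets have minimum gap $\Delta$.

In the stable matching of market $0$, scouts and followers are at home and $o$ holds the hub. In market $h$, scout $h$ holds the hub and every follower in her group holds a prize.

Subscripts on $\E$, $\mathbb P$ and $W$ indicate the market. Let $H_h(t)$ count the rounds up to $t$ in which $h$ holds the hub. The KL divergence from market $0$ to market $h$, over the first $t$ rounds, is $2\Delta^2\E_0H_h(t)$ \cite[Lemma 15.1]{ls20}.

\paragraph{The $N^{3/2}$ term}
A group is \emph{served} in a round if one of its followers holds one of her prizes. In a served group, consider the first such follower and the player whose home she occupies. That player holds neither her home nor a prize. Unless she is a scout at the hub, she loses at least $3/8$ in market $0$. At most one scout holds the hub, so serving $x$ groups costs at least $\frac38(x-1)$ in market $0$. In market $h$, not serving the group $g(h)$ of scout $h$ costs at least $\frac38r$.

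Let $t_0=\lfloor n/(16\Delta^2)\rfloor\le T$. Let $f_g$ be the fraction of the first $t_0$ rounds in which group $g$ is served. If $\frac1r\sum_g\E_0f_g\ge\frac12$, then
\[
W_0\ge\tfrac38t_0\bigl(\tfrac r2-1\bigr)\ge\tfrac3{32}rt_0 .
\]
Otherwise, use $\sum_hH_h(t_0)\le t_0$. Pinsker's and Jensen's inequalities give
\[
\frac1n\sum_h\E_hf_{g(h)}\le\frac12+\frac1n\sum_h\Delta\sqrt{\E_0H_h(t_0)}\le\frac12+\Delta\sqrt{t_0/n}\le\frac34 .
\]
So $W_h\ge\frac3{32}rt_0$ for some $h$. In both cases some market has total regret $\Omega(N^{3/2}/\Delta^2)$.

\paragraph{The logarithmic term}
This is a finite-horizon form of the argument in \cite{sbs21}. In market $0$, player $o$ loses at least $7/8$ whenever a scout holds the hub. So some scout $h$ has $\E_0H_h(T)\le8W_0/(7n)$. In market $h$, scout $h$ loses at least $\Delta$ in each round away from the hub.

Let $A=\{H_h(T)>T/2\}$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{ls20} gives
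\[
W_0+W_h\ge\frac{\Delta T}2\bigl(\mathbb P_0(A)+\mathbb P_h(A^c)\bigr)\ge\frac{\Delta T}4\exp\bigl(-2\Delta^2\E_0H_h(T)\bigr).
\]
With $\xi=\Delta^2\max\{W_0,W_h\}/n$, this yields $T\Delta^3/n\le8\xi e^{3\xi}\le e^{11\xi}$. Hence
\[
\max\{W_0,W_h\}\ge\frac{n\log^+(T\Delta^3/N)}{11\Delta^2}.
\]
The larger of the two lower bounds is at least half their sum, which proves the theorem.\qed

\section{Discussion}
\paragraph{Comparison with centralized UCB and multi-level selection}
In both earlier algorithms \cite{lmj20,wl25}, a blocked player moves at once to her next available arm. This is what propagates the cascade in Section~\ref{sec:prelim}. In general markets, centralized UCB can also stay at a matching in which displaced players hold one another's arms. Lemma~\ref{lem:chain} shows that idling one such player and playing her chain samples a pair responsible for the error. In particular, on $\cG$ and with $4w_S\le\Delta$, \textsc{Certify}$(0)$ alone finds $m^*$ within $2B$ learning rounds.

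\paragraph{Limitations and future work}
The $N^{3/2}$ lower bound is proved for $W(T)$. We do not prove it for the smaller quantity $\sum_iR_i(T)^+$, in which a player's good rounds can repay her bad ones. Theorem~\ref{thm:upper} applies to that quantity. So does the logarithmic lower bound, because $o$ in market $0$ and $h$ in market $h$ are measured against their favorite arms. The optimal horizon-independent term for that quantity remains open.

We also rely on a gap between all pairs of arms, on bounded means, on a known horizon and on publicly observed matchings. It would be interesting to weaken these assumptions, and to remove the remaining factor $\log(1/\Delta)$.

\section{Conclusion}
Up to a factor $\log(1/\Delta)$, the optimal total regret of a bandit matching market is $(N\log T+N^{3/2})/\Delta^2$, whether or not the arms share a ranking. One player may have to lose order $N\log T/\Delta^2$. Thresholds and periodic certification keep that loss from being repeated across the market.

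\end{document}
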